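\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\ufp}{\operatorname{ufp}}
\newcommand{\lm}{\operatorname{lm}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Beyond Scale Placement: Rigidity of Separated Expressions and
Optimality of Irredundant Programs in Floating Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beyond Scale Placement}
\institute{}

\maketitle

\begin{abstract}
A compiler that must preserve floating-point results can commute operands
and, in the absence of overflow and underflow, move power-of-two scales.
We ask whether it can do anything else. We work in binary arithmetic with
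round to nearest even, unbounded exponents, and full-precision inputs.

We first prove that these two rules are complete for \emph{separated}
expressions in addition and multiplication. These are the expressions in
which the summands of each sum have distinct leading monomials and
proportional factors are computed identically. They include every
multilinear expression that never collects like terms. Two separated
expressions that are not related by the rules differ at every sufficiently
large precision. We then prove a tight lower bound. Suppose the $N$
multiplications and divisions of a straight-line program are linearly
independent modulo affine functions and all influence the output. At every
sufficiently large precision, a fixed program that reproduces its bits must
also perform $N$ multiplications and divisions. That program may branch,
compensate rounding errors, and extract exponents, but it may not use fused
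multiply-add. In this model the bits of the classical $d\times d$ matrix
product cost exactly $d^3$ multiplications, and those of a $k$-lane
dequantized dot product with two arbitrary scales cost exactly $3k$.
Finally, for kernels such as scaled dot products, in which each lane has its
own input, completeness holds at every precision $p\ge3$, even with fused
accumulation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Machine-learning systems are increasingly expected to return the same bits
after a kernel is retiled, recompiled, or moved to another library. Their
compilers therefore need to know which algebraic rewrites preserve
floating-point results. Vinayakumar~\cite{vinayakumar} settles an important
case. In an MXFP4 dot product, the two block scales can be applied to every
element or once to the sum,
\[
  \sum_{i=1}^{k}(s_Aa_i)(s_Bb_i)
  \qquad\text{or}\qquad
  (s_As_B)\sum_{i=1}^{k}a_ib_i .
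\]
These \emph{direct} and \emph{hoisted} forms use $3k$ and $k+2$
multiplications. He proves that they agree whenever the scale exponents
satisfy an explicit guard. The argument relies on the scales being powers of
two, and it leaves open the case of a full-precision scale, which NVFP4
attaches to each tensor.

Table~\ref{tab:example} shows what changes in that case. Hoisting the scale
$4$ out of a two-term sum is harmless. Hoisting the scale $3$ changes the
result, although no value is near overflow or underflow. The example rules
out one rewrite, but it does not rule out a cleverer one. A program might
hoist the scale, estimate the rounding errors of the direct form using
additions and comparisons, and then correct the last bit.

\begin{table}[t]
  \centering
  \caption{Two placements of a scale $s$ in binary32, with $a=2^{24}$ and
  $b=1$.}
  \label{tab:example}
  \setlength{\tabcolsep}{8pt}
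  \begin{tabular}{@{}lll@{}}
    \toprule
    Form & $s=4$ & $s=3$\\
    \midrule
    $(s\otimes a)\oplus(s\otimes b)$ & $2^{26}$ & $3\cdot2^{24}+4$\\
    $s\otimes(a\oplus b)$ & $2^{26}$ & $3\cdot2^{24}$\\
    \bottomrule
  \end{tabular}
\end{table}

Existing tools do not answer such questions. Structural checkers match
expression trees under a short list of sound
rules~\cite{siegel,kleefp,yang}, and a failed match proves nothing.
Bit-precise solvers decide one pair of programs in one format, often at great
cost~\cite{vinayakumar,zhangaiken}. We ask whether the short list is
\emph{complete}, and whether \emph{any} program can reproduce the bits of a
given one with fewer multiplications.

Our approach is to examine inputs within a few units in the last place of a
generic point. As the precision grows, the last bits of a computation there
are described exactly by a small machine that rounds linear forms to fixed
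grids. Every multiplication leaves a family of discontinuities in the output
of this machine. We read the program back from these discontinuities.

Three notions, defined in Section~\ref{sec:problem}, delimit the results. An
expression is \emph{separated} if its sums never combine two summands with
the same leading monomial and its proportional factors are computed
identically. A program is \emph{irredundant} if its multiplications and
divisions are linearly independent modulo affine functions and all influence
the output. A \emph{competitor} is a finite branching program, independent of
the precision, with separately rounded operations. Exponents are unbounded
and inputs have full precision throughout.

We prove the following.
\begin{itemize}
\item Two separated expressions agree in infinitely many precisions if and
  only if they are related by commutativity and the placement of signed
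  powers of two (Theorem~\ref{thm:rigid}). Equivalence is then decided by
  comparing normal forms.
\item At large precision, no competitor reproduces an irredundant program
  with fewer multiplications and divisions, even if it only has to be correct
  on a small open set of inputs (Theorem~\ref{thm:optimal}). Thus no fixed
  correction scheme in this model makes hoisting an arbitrary scale, or
  Strassen's algorithm, bit-exact while saving a multiplication.
\item For multilinear kernels in which each lane has its own input,
  completeness holds at every precision $p\ge3$ and every size, including for
  fused multiply-add and exactly fused multi-term sums
  (Theorem~\ref{thm:fixed}).
\end{itemize}

\section{The Rewrites and Their Legality Question}
\label{sec:problem}

\subsection{Arithmetic}

For a precision $p\ge2$, let $\FF_p=\{a2^e:a,e\in\ZZ,\ |a|<2^p\}$ and
$\eps=2^{1-p}$. The map $\fl$ rounds to the nearest element of $\FF_p$, with
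ties to even, and $\oplus,\ominus,\otimes,\oslash$ are the rounded
operations. Put $\ufp(y)=2^{\lfloor\log_2|y|\rfloor}$ and $\ufp(0)=0$. For a
power of two $u$, let $R_u$ round to the nearest multiple of $u$, with ties to
the even multiple. Then
\begin{equation}
  \fl(y)/\eps=R_{\ufp(y)}(y/\eps)\quad(y\ne0),\qquad
  R_u(z+2ku)=R_u(z)+2ku\quad(k\in\ZZ).
  \label{eq:round}
\end{equation}
A \emph{scale} is an element of $\Gamma=\{\pm2^e:e\in\ZZ\}$. Multiplication by
a scale is exact and commutes with $\fl$.

\subsection{Programs and rules}

A \emph{straight-line program} starts from inputs $x_1,\dots,x_n$ and applies
$\oplus$, $\otimes$, $\oslash$, and scales. It subtracts by using the scale
$-1$. Each value $v$ has a \emph{real function} $f_v\in\QQ(x)$, obtained by
omitting all rounding. A \emph{term} is a program with one output and no
division, viewed as a tree.

We write $F\cong G$ if two terms are related by the following rules, applied
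in either direction to any subterm, with $\gamma,\gamma'\in\Gamma$:
\begin{equation}
\begin{aligned}
  A\oplus B&=B\oplus A, &\qquad A\otimes B&=B\otimes A,\\
  \gamma(A\oplus B)&=\gamma A\oplus\gamma B, &
  \gamma(A\otimes B)&=(\gamma A)\otimes B,\\
  \gamma(\gamma'A)&=(\gamma\gamma')A, & 1A&=A.
\end{aligned}
\label{eq:rules}
\end{equation}
All of them hold in every precision.

\subsection{Separated terms}

Fix an ordering of the inputs. Let $\prec$ be the resulting lexicographic
order on monomials, and let $\lm$ denote the leading monomial. The
\emph{summands} of a sum are the inputs and products reached from it by
descending through additions and scales. A term is \emph{separated} if it
satisfies two conditions.
\begin{description}
\item[S1.] The summands of each sum have pairwise distinct leading monomials.
\item[S2.] If the factors of a product have proportional real functions, then
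  they have the same monic part, as defined next.
\end{description}
Under S1, every subterm has a nonzero real function with no constant term and
with leading coefficient in $\Gamma$. Working upward with \eqref{eq:rules}, we
can write it as $\gamma T$, where the \emph{monic part} $T$ has one of the
forms
\[
  x_i,\qquad A\otimes B,\qquad A\oplus\gamma'B\quad\text{with }\lm B\prec\lm A.
\]
Here $A$ and $B$ are monic and the factors of a product are unordered. We call
$\gamma T$ the \emph{normal form}.

If the full expansion of a term produces no monomial twice, then S1 holds for
every ordering. If that expansion is also multilinear, S2 is vacuous. This
covers every way of associating and factoring a matrix chain, a convolution,
or a tensor contraction with distinct operands, provided no monomial is
produced twice. Horner's rule is also separated. So is $\sum_i(x_i-y)^2$,
which does collect like terms, when $y$ is ordered last.

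\subsection{Irredundant programs and competitors}

Let a straight-line program, possibly with several outputs, have
multiplications and divisions $w_1,\dots,w_N$. Scales are not counted. The
program is \emph{irredundant} if it satisfies two conditions.
\begin{description}
\item[I1.] No real function of a value is zero, and
  $1,x_1,\dots,x_n,f_{w_1},\dots,f_{w_N}$ are linearly independent over $\QQ$.
\item[I2.] For each $w_i$, some output has a partial derivative with respect
  to the value of $w_i$ that is not the zero function, in real arithmetic.
\end{description}

A \emph{competitor} is a finite computation tree that does not depend on $p$.
It may apply $\oplus,\ominus,\otimes,\oslash$ and $\ufp$, branch three ways on
the sign of a value, and load literals $\fl(c\eps^j)$ with $c\in\QQ$ and
$j\in\ZZ$. It fails if it divides by zero. Thus it can use the machine
epsilon, exact comparisons, TwoSum, and compensated summation. Multiplying or
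dividing by a literal or by a result of $\ufp$ is free. Every other
multiplication or division is \emph{charged}. No independence condition is
imposed on a competitor.

\section{An Exact Semantics for the Last Bits}
\label{sec:semantics}

Fix a point $\xi\in\RR^n$ whose coordinates are algebraically independent over
$\QQ$. A function $r\in\QQ(x)$ is determined by $r(\xi)$. If $r$ is not
constant, then $r(\xi)$ is irrational, so $\ufp(y)$ is constant for $y$ near
$r(\xi)$. We write $u_r=\ufp(r(\xi))$ and $K=\QQ(\xi)$.

\subsection{Phases}

Each application involves a finite set of nonzero \emph{relevant} functions,
which includes the inputs. Let $V\subset\QQ(x)$ be a finite-dimensional
$\QQ$-space containing them, with basis $1,x_1,\dots,x_n,g_1,\dots,g_\ell$.
We extend $\QQ$-linear maps $V\to\RR$ to real linear combinations of this
basis.

A \emph{period} is a linear map $\lambda:V\to\RR$ whose values on the basis
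lie in $M\ZZ$. We choose the positive integer $M$ so divisible that
$\lambda(r)\in2u_r\ZZ$ for every period $\lambda$ and every relevant $r$. Let
$\PP$ be an infinite set of precisions. After passing to an infinite subset,
we may assume that $1/\eps\equiv\kappa\pmod M$ for a fixed integer $\kappa$.
All limits are taken as $p\to\infty$ in $\PP$.

A \emph{phase} is a linear map $\theta:V\to\RR$ with $\theta(1)=\kappa$ and
$\theta(x_i)\in u_{x_i}\ZZ$. The values $\theta(g_k)$ are arbitrary and are
its \emph{real coordinates}. A \emph{realization} of $\theta$ consists of
inputs $x^{(p)}\in\FF_p^n$ tending to $\xi$ and periods $\lambda_p$ with
$\lambda_p(1)=1/\eps-\kappa$, such that
\begin{equation}
  r(x^{(p)})/\eps-\lambda_p(r)\longrightarrow\theta(r)
  \qquad\text{for all }r\in V.
  \label{eq:realize}
\end{equation}
A phase thus prescribes the digits around the last place of all relevant
functions at once.

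\begin{lemma}[Realization]
\label{lem:realize}
Every phase has a realization.
\end{lemma}

\begin{proof}
We use Kronecker's theorem~\cite{cassels}: a subgroup of $(\RR/\ZZ)^\ell$ is
dense unless a nonzero integer vector annihilates it. Apply it to
\[
  \{(\nabla g_k(\xi)\cdot h)_{k\le\ell}\bmod1\;:\;h\in\ZZ^n\}.
\]
An annihilating vector would give a nonzero integer combination $g$ of the
$g_k$ with $\nabla g(\xi)\in\ZZ^n$. By algebraic independence, $\nabla g$
would be constant and $g$ affine, contrary to the choice of basis. The
subgroup is therefore dense. By compactness, for each $\eta>0$ a finite set
$H_\eta$ of vectors $h$ already gives an $\eta$-dense subset.

Choose $y=\xi+O(\eps)$ with $y_i/\eps\in\theta(x_i)+M\ZZ$. For $h\in H_\eta$
and large $p$, the point $x=y+\eps Mh$ lies in $\FF_p^n$, and
\[
  g_k(x)/\eps=g_k(y)/\eps+M\,\nabla g_k(\xi)\cdot h+o(1).
\]
Whatever the numbers $g_k(y)/\eps$ are, some $h\in H_\eta$ brings each right
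side within $M\eta+o(1)$ of $\theta(g_k)+M\ZZ$. Letting $\eta\to0$
sufficiently slowly gives the realization. \qed
\end{proof}

\subsection{The machine}

Let $w$ multiply or divide values $A$ and $B$ with real functions $a$ and $b$,
and let $r=ab$ or $r=a/b$. Let $\alpha$ and $\beta$ be the partial derivatives
of the operation at $(a(\xi),b(\xi))$, and put $\nu_w=r-\alpha a-\beta b$. Up
to an additive constant,
\begin{equation}
  \nu_w=\begin{cases}
    (a-a(\xi))(b-b(\xi)) & \text{for a product},\\
    -(r-r(\xi))(b-b(\xi))/b(\xi) & \text{for a quotient}.
  \end{cases}
  \label{eq:nu}
\end{equation}
Its gradient vanishes at $\xi$, so $\nu_w$ is either constant or not affine.
In the second case $\theta(\nu_w)$ depends on the real coordinates of
$\theta$. A phase is \emph{generic} if $\theta(\nu_w)\notin K$ for each of the
finitely many nonconstant $\nu_w$ under consideration. Since $K$ is countable,
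almost every choice of real coordinates is generic.

Given a phase $\theta$, the \emph{machine} assigns a number $\sem v$ to each
value of a straight-line program. With $u=u_{f_v}$ for the value $v$ being
defined, it sets
\begin{equation}
\begin{gathered}
  \sem{x_i}=\theta(x_i),\qquad \sem{\gamma A}=\gamma\sem A,\qquad
  \sem{A\oplus B}=R_u(\sem A+\sem B),\\
  \sem w=R_u(z_w),\qquad z_w=\theta(\nu_w)+\alpha\sem A+\beta\sem B .
\end{gathered}
\label{eq:machine}
\end{equation}
Each $\sem v$ is a multiple of $u_{f_v}$. The machine does not involve $p$.

\subsection{Faithfulness}

\begin{lemma}[Faithfulness]
\label{lem:faithful}
Consider a straight-line program in which every $f_v$ is relevant and
nonconstant and every $\nu_w$ is nonconstant. For any realization of a generic
phase and all large $p\in\PP$, every value satisfies
\[
  v(x^{(p)})/\eps=\lambda_p(f_v)+\sem v .
\]
\end{lemma}

\begin{proof}
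We proceed along the program. For an input, the difference of the two sides is
a multiple of $u_{x_i}$ that tends to zero. Scales are immediate. The exact
result of any other operation tends to $f_v(\xi)$, so it is eventually rounded
by $R_{u_{f_v}}$ in units of $\eps$. For a sum, the claim follows from
linearity of $\lambda_p$ and \eqref{eq:round}.

For a product or quotient $w$, the induction hypothesis and
\eqref{eq:realize} give
$A=a(x^{(p)})+\eps(\sem A-\theta(a)+o(1))$, and likewise for $B$. By Taylor's
theorem, the exact result $Z$ satisfies
\begin{equation}
  Z/\eps-\lambda_p(r)\longrightarrow
  \theta(r)+\alpha(\sem A-\theta(a))+\beta(\sem B-\theta(b))=z_w .
  \label{eq:taylor}
\end{equation}
Genericity gives $z_w\notin K$, so $R_{u_r}$ is constant near $z_w$. Now
\eqref{eq:round} applies again. \qed
\end{proof}

\section{Completeness of the Rules}
\label{sec:rigid}

\begin{theorem}[Rigidity]
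\label{thm:rigid}
For terms $F$ and $G$ that are separated under the same ordering of the
inputs, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ and $G$ agree on $\FF_p^n$ for infinitely many $p$.
\item[(ii)] $F$ and $G$ have the same normal form.
\item[(iii)] $F\cong G$.
\item[(iv)] $F$ and $G$ agree on $\FF_p^n$ for every $p\ge2$.
\end{enumerate}
\end{theorem}

Only the implication from (i) to (ii) needs proof. Assume that $F$ and $G$ are
in normal form and agree at all precisions in an infinite set $\PP$.

\subsection{A point that orders the monomials}

Let $\mathcal M$ contain the inputs and every monomial that occurs in the real
function of a subterm. Take $V$ to be the span of $1$ and $\mathcal M$, with
these as its basis. The relevant functions are the inputs and the real
functions of the subterms.

Number the inputs so that $x_1\succ\dots\succ x_n$. Choose an integer $D$
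larger than every degree in $\mathcal M$, and define a weight by
$\omega(\prod_ix_i^{e_i})=\sum_ie_iD^{n-i}$. This weight is strictly
increasing along $\prec$ on $\mathcal M$. Choose algebraically independent
$\zeta_i>1$ with $1<m(\zeta)<2$ for all $m\in\mathcal M$, and put
\[
  \xi_i=L^{\omega(x_i)}\zeta_i
\]
for a large power of two $L$. A monic subterm with leading monomial $m$ has
real value $L^{\omega(m)}(m(\zeta)+O(1/L))$ at $\xi$. Its rounding unit is
therefore $u_m=L^{\omega(m)}$, and $u_{m'}\le u_m/L$ whenever $m'\prec m$.

In this section, let the machine break ties \emph{upward} at products. Sums
still break ties to even. Given any phase, increase its real coordinates by
tiny positive amounts, each much smaller than the one used for the next larger
monomial. The leading monomial of each $\nu_w$ has coefficient $1$ and degree
at least two. By induction, each $z_w$ increases slightly and no machine value
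changes. No product is then at a tie, so all machine values stay constant on
an open set of real coordinates. That set contains generic phases, and
Lemmas~\ref{lem:realize} and~\ref{lem:faithful} give
\begin{equation}
  \sem F=\sem G\qquad\text{at every phase.}
  \label{eq:everywhere}
\end{equation}

There are a constant $C$ and a power of two $Q$, both independent of $L$, such
that every monic subterm $v$ with $\lm v=m$ has the following properties.
\begin{description}
\item[P1, locality.] $\sem v$ depends only on the $\theta(m')$ with
  $m'\preceq m$. It is zero when they all are.
\item[P2, accuracy.] $|\sem v-\theta(f_v)|\le Cu_m$.
\item[P3, shifting.] Adding $2ku_m$ to $\theta(m)$, with $k\in\ZZ$, adds
  $2ku_m$ to $\sem v$.
\item[P4, periodicity.] If $\mu\succeq m$, then adding multiples of $Qu_\mu$
  to the $\theta(m')$ with $m'\preceq\mu$ leaves $\sem v-\theta(f_v)$
  unchanged.
\end{description}
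Each follows by induction from \eqref{eq:machine}. For P2, a product has
$|\alpha|<2u_b$, $|\beta|<2u_a$ and $u_{ab}=u_au_b$. For P3, the factors of a
product and the smaller operand of a sum do not depend on $\theta(m)$. For P4,
choose $Q$ so that $Q$ times any coefficient of any subterm is an even
integer, and use \eqref{eq:round}.

\subsection{Recovering the term}

\begin{lemma}
\label{lem:recover}
Let $L$ be sufficiently large. If monic subterms $S$ and $T$ of the two terms
satisfy $\sem S=\sem T$ at every phase, then $S=T$.
\end{lemma}

\begin{proof}
We use induction on the total size of $S$ and $T$. By P2, $\theta(f_S-f_T)$ is
bounded over all phases, so $f_S=f_T$. Let $m$ be the common leading monomial
and put $u=u_m$. Following the larger operand at each addition, write
\[
  S=(\cdots((H\oplus X_1)\oplus X_2)\cdots)\oplus X_s .
\]
The \emph{head} $H$ is an input or a product, with leading monomial $m$. The
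\emph{side terms} $X_j$ are scaled monic terms. By S1, their leading monomials
are distinct and smaller than $m$. All the displayed additions round by $R_u$.
Decompose $T$ in the same way, with head $H'$.

\smallskip\noindent\emph{Step 1: the heads are equal.}
This is clear if $m$ is an input. Otherwise $H=A\otimes B$ and
$H'=A'\otimes B'$, with real functions $a,b,a',b'$ for the factors. Vary
$t=\theta(m)$ while keeping all other coordinates fixed. By P1, the side terms
and the four factors keep their machine values, while $z_H-t$ and $z_{H'}-t$
are constant. The step function $\sem S=\sem T$ is unbounded in $t$ by P2, so
it has a jump. At a jump, both $z_H$ and $z_{H'}$ must lie in
$u(\ZZ+\frac12)$. Hence
\begin{equation}
  z_H-z_{H'}\in u\ZZ\qquad\text{at every phase.}
  \label{eq:jump}
\end{equation}

Take a connected open set of real coordinates on which all machine values are
constant. By \eqref{eq:jump}, $\theta(\nu_H-\nu_{H'})$ is constant there, so
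$\nu_H-\nu_{H'}$ is affine. Define
\[
  \Phi(x,y)=(a(x)-a(y))(b(x)-b(y))-(a'(x)-a'(y))(b'(x)-b'(y)).
\]
By \eqref{eq:nu}, $\Phi(x,\xi)$ is affine in $x$. Its value and gradient
vanish at $x=\xi$, so it is zero. Algebraic independence gives $\Phi=0$.
Setting $y=0$ yields $ab=a'b'$, and subtracting this from $\Phi=0$ yields
\[
  a(x)b(y)+b(x)a(y)=a'(x)b'(y)+b'(x)a'(y).
\]
This identity is bilinear in the monomials in $x$ and the monomials in $y$.
Replace both copies of each monomial by one new indeterminate. We obtain two
equal products of two linear forms. By unique factorization, and because all
four polynomials are monic, we may assume $a=a'$ and $b=b'$.

Now \eqref{eq:jump} says that
\[
  b(\xi)(\sem A-\sem{A'})+a(\xi)(\sem B-\sem{B'})
\]
is rational at every phase. If $a\ne b$, then $1,a(\xi),b(\xi)$ are linearly
independent over $\QQ$, so both differences vanish. If $a=b$, then S2 gives
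$A=B$ and $A'=B'$, and the differences vanish because $a(\xi)$ is irrational.
By induction, $A=A'$ and $B=B'$. Thus $H=H'$.

\smallskip\noindent\emph{Step 2: the side terms are the same.}
We match them in decreasing order of leading monomial. The unmatched side
terms of $S$ and of $T$ have the same real sum. Since their leading monomials
are distinct on each side, either none remain, or the largest are $\gamma A$
and $\gamma B$ with the same scale $\gamma$ and the same leading monomial
$\mu$. Suppose that $A\ne B$.

There is a phase with
\begin{equation}
  \sem A\ne\sem B,\qquad |\theta(m')|\le Qu_\mu\quad\text{for all }m'\preceq\mu .
  \label{eq:small}
\end{equation}
If $f_A=f_B$, take a distinguishing phase from the induction hypothesis and
reduce its coordinates modulo $Qu_\mu$, using P4. If $f_A\ne f_B$, set
$\theta(m')=Qu_\mu$ at one monomial where their coefficients differ, and set
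it to zero at the others. Then P1 and P4 give $\sem A=\theta(f_A)$ and
$\sem B=\theta(f_B)$, which differ. By \eqref{eq:small} and P2, every side
term with leading monomial below $\mu$ has machine value $O(u_\mu)$. For large
$L$, its absolute value is below $u/2$.

The numbers $y=\sem{\gamma A}$ and $y'=\sem{\gamma B}$ are distinct multiples
of $g=|\gamma|u_\mu$. By symmetry assume $y<y'$. For large $L$, $u/2$ is a
multiple of $2g$. By P3, changing $\theta(\mu)$ adds any chosen multiple of
$2g$ to both numbers, and it does not affect the smaller side terms.
\begin{itemize}
\item If $y/g$ is even, shift to $y=u/2$. Then $R_u(y)=0<R_u(y')$.
\item If $y/g$ is odd, shift to $y=-u/2-g$. Then $y'\ge-u/2$, and
  $R_u(y)=-u<R_u(y')$.
\end{itemize}
Next visit the matched side terms in increasing order of leading monomial.
Use P3 to bring the absolute value of each below $u/2$. This is possible
because the step in P3 is $O(u/L)$, and by P1 it does not disturb earlier
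choices. Finally choose $\theta(m)$ so that $\sem H=0$. Adding a number of
absolute value below $u/2$ to a multiple of $u$ has no effect after rounding.
Thus $\sem S=R_u(y)$ and $\sem T=R_u(y')$, a contradiction. Hence $A=B$.

\smallskip\noindent\emph{Step 3: the side terms occur in the same order.}
Otherwise two of them, $X$ and $Y$ with $\lm X\prec\lm Y$, occur in opposite
orders in $S$ and $T$. Start with $\theta=0$ on $\mathcal M$, and use P3 to
make $\sem X=u/2$. Proceed upward as in Step~2, arranging that
$|\sem Y-u|<u/2$, that every other side term has absolute value below $u/2$,
and that $\sem H=0$. Adding $X$ first gives $R_u(u/2)=0$ and then $u$. Adding
$Y$ first gives $u$ and then $R_u(3u/2)=2u$. This contradicts
$\sem S=\sem T$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rigid}]
Write $F=\gamma S$ and $G=\gamma'T$ with $S$ and $T$ monic. By
\eqref{eq:everywhere} and P2, $\gamma f_S=\gamma'f_T$, so $\gamma=\gamma'$.
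Lemma~\ref{lem:recover} gives $S=T$. \qed
\end{proof}

\subsection{Sharpness}

Condition S1 cannot simply be dropped. The folklore identity
$((x\oplus x)\oplus x)\oplus x=4x$ holds for every $p\ge2$, and it does not
follow from \eqref{eq:rules}, which preserves the number of additions. To
check it, let $x$ be an integer in $[2^{p-1},2^p)$. The error in $\fl(3x)$ is
at most $2$, and it is zero if $x=2^{p-1}$. Otherwise the spacing on both
sides of $4x$ is $4$. An error of magnitude $2$ forces $x$ to be even, so the
resulting tie also rounds to $4x$.

Nor does one precision suffice for all separated terms. Start from
$(x\otimes x)\otimes x$ and multiply repeatedly by $x$ or by $x\otimes x$.
This gives exponentially many separated normal forms for $x^d$. Each computes
a function determined by its values at the $2^{p-1}$ floating-point numbers in
$[1,2)$, and these values lie in $[1,2^d]$. For fixed $p$ there are only
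polynomially many such functions, so two of the terms agree when $d$ is large.

\section{No Multiplication Can Be Saved}
\label{sec:optimal}

We now allow the second program to be any competitor.

\begin{theorem}[Optimality]
\label{thm:optimal}
Let $F$ be an irredundant program with $N$ multiplications and divisions, let
$G$ be a competitor, and let $U\subseteq\RR^n$ be nonempty and open. For every
sufficiently large $p$, there is an input in $U\cap\FF_p^n$ at which $F$ is
defined and $G$ either fails to return the outputs of $F$ or performs at least
$N$ charged operations.
\end{theorem}

Fix $\xi\in U$ with algebraically independent coordinates. We show that a run
with fewer than $N$ charged operations is insensitive to some direction in the
space of phases. We then show that the last bits of $F$ cannot be assembled
from finitely many such runs.

\subsection{Traces}

A \emph{trace} is a path of $G$ with a \emph{label} on each value. A label is
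either $0$ or a pair $(j,r)$ with $j\in\ZZ$ and $0\ne r\in\QQ(x)$. We call it
\emph{constant} if $r$ is constant. Let $V_\tau$ be the $\QQ$-span of $1$, the
inputs, and the functions in the labels of a trace $\tau$.

\begin{lemma}[Finitely many traces]
\label{lem:traces}
There is a finite set of traces with the following properties. For all large
$p$ and all inputs $x$ in a fixed neighborhood of $\xi$, the run of $G$ has
one of these traces. A value labeled $0$ is zero, and a value labeled $(j,r)$
equals $\eps^j(r(x)+O(\eps))$, with a uniform constant. If $\tau$ has $c$
charged operations, then $\dim V_\tau\le n+1+c$.
\end{lemma}

\begin{proof}
We assign labels by induction on depth. At each stage we shrink the
neighborhood so that the finitely many functions obtained so far are regular
and bounded away from zero. For large $p$, the label of a value then
determines its sign, and hence the outcome of a branch.

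An input has label $(0,x_i)$, and a nonzero literal has label $(j,c)$. An
operation with a zero operand returns zero, returns the other operand up to
sign, or fails. For a value labeled $(j,r)$, the result of $\ufp$ is
$c\eps^j$ for one of finitely many powers of two $c$, and we label it $(j,c)$.
A product or quotient of values labeled $(j,r)$ and $(j',r')$ has label
$(j+j',rr')$ or $(j-j',r/r')$.

Treat subtraction as addition with a sign change, and assume $j\le j'$. The
sum has label $(j,r)$ if $j<j'$. It has label $(j,r+r')$ if $j=j'$ and
$r+r'\ne0$. In the remaining case the exact sum is $O(\eps^{j+1})$, and both
operands are multiples of $g\eps^{j+1}$ for a fixed power of two $g$. The sum
is therefore $c\eps^{j+1}$ for one of finitely many dyadic numbers $c$. It is
representable for large $p$, and we label it $(j+1,c)$, or $0$ if $c=0$.

The span of the labels can grow only at a product with two nonconstant labels
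or at a quotient whose divisor has a nonconstant label. Such operations are
charged, and each adds at most one dimension. \qed
\end{proof}

Let the relevant functions be the inputs, the functions in all these labels,
and the real functions of $F$. Let $V$ be their span together with $1$. Define
$\nu_w$ for a product or quotient of nonzero values in a trace by using the
functions in its labels. Genericity now refers to these operations and to
those of $F$. Along a realization, the \emph{offset} of a value $v$ labeled
$(j,r)$ is
\[
  \hat v=v/\eps^{j+1}-\lambda_p(r).
\]
Offsets are bounded dyadic numbers with bounded denominators, so they take
finitely many values.

\subsection{What a run can observe}

\begin{lemma}[Insensitivity]
\label{lem:blind}
Let $\theta$ and $\theta'$ be generic phases, each with a realization over
$\PP$. Suppose that $G$ has trace $\tau$ along the realization of $\theta$,
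and that $\theta=\theta'$ on $V_\tau$. Then, for all large $p\in\PP$, $G$ also
has trace $\tau$ along the realization of $\theta'$, with the same offsets.
\end{lemma}

\begin{proof}
Split $\PP$ into finitely many classes so that the offsets in the first run
are constant on each class, and work in one infinite class. We proceed along
$\tau$, marking the second run by primes. Since $\lambda_p(1)=\lambda'_p(1)$,
a value with a constant label has the same offset in both runs exactly when it
has the same value.

Inputs have offset $\theta(x_i)=\theta'(x_i)$. Literals, branches, and
operations with a zero operand agree. So do operations whose operands all have
constant labels. The $\ufp$ of a value with a nonconstant label $(j,r)$ is
$\eps^ju_r$ in both runs. In a sum where the labels cancel, the exact result
is $\eps^{j+1}(\hat A+\hat B)$, which is also the same in both runs.

For any other operation, divide by a power of $\eps$ so that its result has
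label $(0,r)$. Let $Z$ and $Z'$ be the exact results before rounding, and put
\[
  e=Z/\eps-\lambda_p(r),\qquad e'=Z'/\eps-\lambda'_p(r).
\]
The rounded results have the same offset for large $p$ if either
\begin{enumerate}
\item[(a)] $e=e'$, or
\item[(b)] $e$ and $e'$ tend to the same irrational number.
\end{enumerate}
For nonconstant $r$, this follows from \eqref{eq:round}. For constant $r$, we
have $\lambda_p(r)=\lambda'_p(r)$, so (a) gives $Z=Z'$. In case (b), the
rounding boundaries near $r$, divided by $\eps$, lie in $(u_r/4)\ZZ$, as does
$\lambda_p(r)$. Thus no boundary separates $Z$ from $Z'$.

Consider a sum of $A$ and $B$, with labels $(0,a)$ and $(j,b)$ and $j\ge0$. If
$j=0$, then $e=\hat A+\hat B$ and (a) holds. If $j\ge2$, the rounded sum is
$A$ in both runs. If $j=1$, then $e=\hat A+B/\eps$. This gives (a) when $b$ is
constant, and (b) with limit $\hat A+b(\xi)$ when it is not.

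Now consider a product or quotient $w$, with operands normalized to labels
$(0,a)$ and $(0,b)$. The computation in \eqref{eq:taylor} shows that $e$ and
$e'$ both tend to
\[
  z=\theta(\nu_w)+\alpha\hat A+\beta\hat B,
\]
because $\nu_w$ lies in the real span of $V_\tau$. If $z$ is irrational, (b)
holds. Otherwise $\theta(\nu_w)\in K$, so $\nu_w$ is constant by genericity.
By \eqref{eq:nu}, after possibly swapping the factors of a product, only two
cases remain.
\begin{itemize}
\item $b=c$ is constant and $a$ is not. Then $\alpha$ is rational,
  $r=\alpha a$, and $z=\alpha\hat A+\beta(\hat B-\theta(c))$ with $\beta$
  irrational. So $\hat B=\theta(c)$, which means $B=c$ exactly. In both runs
  the exact result is $\alpha$ times the first operand, and (a) holds.
\item $w$ is a quotient, $r=c$ is constant, and $b$ is not. Then $a=cb$ and
  $z=c\kappa+(\hat A-c\hat B)/b(\xi)$. So $\hat A=c\hat B$, which means
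  $A=cB$ in both runs. Thus $Z=Z'=c$, and (a) holds. \qed
\end{itemize}
\end{proof}

\subsection{The corners of an irredundant program}

By I1, the operands of each $w_i$ have real functions in the span of the
inputs and the earlier $f_{w_j}$. Hence
$1,x_1,\dots,x_n,\nu_{w_1},\dots,\nu_{w_N}$ form a basis of the real span of
\[
  V_F=\operatorname{span}_\QQ\{1,x_1,\dots,x_n,f_{w_1},\dots,f_{w_N}\}.
\]
Every $f_v$ and every $\nu_{w_i}$ is nonconstant, so
Lemma~\ref{lem:faithful} applies to $F$. From now on we take $\theta(x_i)=0$
for all $i$. The machine for $F$ then depends only on
\[
  \varphi(\theta)=(\theta(\nu_{w_1}),\dots,\theta(\nu_{w_N})),
\]
which ranges over all of $\RR^N$. Write
$\Delta_d\Psi(\varphi)=\Psi(\varphi+d)-\Psi(\varphi)$.

\begin{lemma}[Corners]
\label{lem:corner}
Let $N\ge1$. There is a function $\Psi(\varphi)$ of the machine outputs of $F$
with the following property. For any nonzero $d_1,\dots,d_q\in\RR^N$, there
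are $t_1,\dots,t_q>0$ such that
$\Delta_{t_1d_1}\cdots\Delta_{t_qd_q}\Psi\ne0$ on a set of positive measure.
\end{lemma}

\begin{proof}
Omitting the rounding from \eqref{eq:machine} changes each output by a bounded
amount and makes it linear in $\varphi$. By the chain rule, the coefficient of
$\varphi_i$ is the derivative of that output with respect to the value of
$w_i$, evaluated at $\xi$. By I2, some linear combination $Y$ of the machine
outputs satisfies
\[
  Y(\varphi)=c_1\varphi_1+\dots+c_N\varphi_N+O(1),\qquad c_1\cdots c_N\ne0.
\]
Put $\Psi=Y^N$, and let $D_T$ be the composition of the $N$ differences with
step $T$ along the coordinate axes. Uniformly for $\varphi\in[0,1]^N$,
\[
  D_T\Psi(\varphi)=N!\,c_1\cdots c_N\,T^N+O(T^{N-1}).
\]
Fix $T$ so large that this is nonzero.

On a bounded region, every machine value takes finitely many values, and so
does each $z_{w_i}-\varphi_i$. Hence $\Psi$ is constant on the open cells cut
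out by finitely many hyperplanes of the form $\varphi_i=\text{constant}$.
Choose $\varphi\in[0,1]^N$ so that the box $\varphi+[0,T]^N$ has no corner on
these hyperplanes. At each vertex of the grid, form the alternating sum of
$\Psi$ over the $2^N$ adjacent cells. By telescoping in each coordinate,
$D_T\Psi(\varphi)$ is the total of these sums over the vertices inside the
box. So some vertex $\varphi^*$ has a nonzero alternating sum $\sigma$.

In a fixed neighborhood of $\varphi^*$, and for all small $\eta>0$, it follows
that $D_\eta\Psi$ equals, almost everywhere, $\sigma$ on the cube
$\varphi^*-(0,\eta)^N$ and $0$ outside it. Choose the $t_i$ so small that all
sums $e_I=\sum_{i\in I}t_id_i$ keep us well inside this neighborhood. As the
$d_i$ are nonzero, we can also arrange that $e_I\ne0$ for every nonempty $I$.
Then take $\eta<\min_{I\ne\emptyset}\|e_I\|_\infty$. For $\varphi$ in the
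cube, all the points $\varphi+e_I$ with $I\ne\emptyset$ lie outside it. Thus
\[
  D_\eta\,\Delta_{t_1d_1}\cdots\Delta_{t_qd_q}\Psi
  =\Delta_{t_1d_1}\cdots\Delta_{t_qd_q}D_\eta\Psi=\pm\sigma
\]
almost everywhere on the cube. This would be impossible if
$\Delta_{t_1d_1}\cdots\Delta_{t_qd_q}\Psi$ vanished almost everywhere. \qed
\end{proof}

\subsection{The lower bound}

\begin{proof}[of Theorem~\ref{thm:optimal}]
We may assume $N\ge1$. Suppose the conclusion fails for every $p$ in an
infinite set $\PP$. Let $\tau_1,\dots,\tau_q$ be the traces with fewer than
$N$ charged operations. By Lemma~\ref{lem:traces},
$\dim V_{\tau_i}<n+1+N=\dim V_F$. So there is a linear map $\delta_i$ on $V$
that vanishes on $V_{\tau_i}$ but not on $V_F$. It vanishes on $1$ and on the
inputs, and therefore $d_i=\varphi(\delta_i)\ne0$.

Choose $t_1,\dots,t_q$ by Lemma~\ref{lem:corner}. For
$I\subseteq\{1,\dots,q\}$, put $\theta_I=\theta+\sum_{i\in I}t_i\delta_i$.
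Since almost every phase is generic, we can choose $\theta$ so that all the
$\theta_I$ are generic and
\begin{equation}
  \sum_I(-1)^{|I|}\,\Psi(\varphi(\theta_I))\ne0 .
  \label{eq:alt}
\end{equation}

Realize each $\theta_I$ by Lemma~\ref{lem:realize}. For large $p$ the
realizing inputs lie in $U$ and $F$ is defined on them. So $G$ agrees with $F$
there and has one of the traces $\tau_i$. Pass to an infinite subset of $\PP$
on which each $\theta_I$ has a fixed trace $\tau(I)$. An output of $F$ with
real function $f$ tends to $f(\xi)\ne0$, so the corresponding output of $G$
has label $(0,f)$. By Lemma~\ref{lem:faithful}, its offset is the machine
output of $F$.

If $\tau(I)=\tau_i$, let $I'$ be obtained from $I$ by adding or removing $i$.
The phases $\theta_I$ and $\theta_{I'}$ agree on $V_{\tau_i}$.
Lemma~\ref{lem:blind} gives $\tau(I')=\tau_i$ and equal output offsets, hence
equal values of $\Psi$. The map $I\mapsto I'$ is therefore an involution that
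pairs equal terms with opposite signs in \eqref{eq:alt}. That sum is zero, a
contradiction. \qed
\end{proof}

\subsection{Revisiting the example}

\begin{corollary}
\label{cor:counts}
Fix any summation order. Among competitors that reproduce the results on a
nonempty open set of inputs for infinitely many precisions, the minimum
worst-case number of charged operations is
\begin{enumerate}
\item[(i)] $3k$ for the direct $k$-lane dot product, when both scales and all
  elements are arbitrary floating-point inputs;
\item[(ii)] $d^3$ for the classical product of two $d\times d$ matrices.
\end{enumerate}
\end{corollary}

\begin{proof}
The multiplications compute distinct monomials of degree at least two:
$s_Aa_i$, $s_Bb_i$ and $s_As_Ba_ib_i$ in (i), and $a_{ij}b_{jl}$ in (ii).
Conditions I1 and I2 follow, and each program attains its own bound. \qed
\end{proof}

When the scales are powers of two, hoisting saves $2k-2$ multiplications. When
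they are arbitrary, no competitor saves even one. Likewise, no fixed repair of
Strassen's seven-multiplication formula~\cite{strassen} recovers the classical
bits in this model, even for matrices with all entries in $(1,2)$.

\section{Using the Results in a Compiler}
\label{sec:compiler}

\subsection{Checking format-independent rewrites}

Suppose a rewrite is meant to hold in every precision and both of its sides
are separated. Theorem~\ref{thm:rigid} gives a complete test: compute the two
normal forms and compare them. With shared subterms and exponents stored in
binary, this takes polynomial time in the size of the two programs. A mismatch
proves that a counterexample exists at every sufficiently large precision. A
match proves equality up to overflow and underflow, which can then be excluded
by a range guard such as that of~\cite{vinayakumar}.

\subsection{Dot-product kernels in a fixed format}

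For common kernels the precision threshold disappears. A \emph{lane
polynomial} is a sum $\sum_{i=1}^k\gamma_im_i$ in which $\gamma_i\in\Gamma$
and each $m_i$ is a square-free monomial containing a \emph{private} input
$y_i$ that occurs in no other $m_j$. Examples are dot products with any number
of levels of shared scales, entries of a matrix product, and bilinear forms
whose matrix is an input. A \emph{kernel} for this polynomial is a term whose
expansion produces each $m_i$ exactly once and nothing else.

We now also permit fusion. A sum may have two or more operands, which are
added exactly and rounded once, and an operand that is a product may be left
unrounded. This includes fused multiply-add and the idealized matrix
instruction of~\cite{yang}. The rules \eqref{eq:rules} extend by permuting the
operands of a sum and distributing scales over them. They do not change what
is fused.

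\begin{theorem}[Fixed precision]
\label{thm:fixed}
Let $p\ge3$. Two possibly fused kernels for the same lane polynomial agree on
$\FF_p^n$ if and only if they are related by the rules. If they are not, they
differ on an input with at most three nonzero private inputs.
\end{theorem}

\begin{proof}
The rules are sound. For the converse, note that each $y_i$ occurs exactly
once in a kernel, and no product has private inputs in both factors. Every
operand of a sum contains a private input. Otherwise a monomial passing
through that operand would take its private input from outside the sum, and
would share it with a second monomial.

A kernel is therefore a tree of sums with leaves $y_i$. Along its edges the
value is multiplied by a sequence of \emph{multipliers}, each a product tree
of nonprivate inputs. Move all scales onto the $y_i$. Both kernels then apply
$\gamma_i$ to $y_i$, so we may rescale the inputs and assume that there are no
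scales. Put $P=2^{p-1}$. In the tests below, unspecified private inputs are
$0$ and all other unspecified inputs are $1$, except that the first test sets
the private input of its own lane to $1$ if it is unspecified.

\smallskip\noindent\emph{The products within a lane.}
With only lane $i$ active, each kernel evaluates a product tree for $m_i$, and
every product is rounded. We use the standard fact that a rooted tree with
distinct leaves and no unary nodes is determined by its restrictions to three
leaves~\cite{semplesteel}. If the two product trees differ, some three inputs
are combined as $(x\otimes y)\otimes z$ in one and as $x\otimes(y\otimes z)$
in the other. Take $y=z=3$. For $p\ge5$, the choice $x=P+1$ gives $9P+16$ and
$9P+8$. For $p=4$, the choice $x=7$ gives $60$ and $64$. For $p=3$, the choice
$x=5$ gives $48$ and $40$. So each lane meets the same sequence of multipliers
in both kernels.

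\smallskip\noindent\emph{The tree of sums.}
Set $(y_i,y_j,y_l)=(2P,1,-2P)$. The result is $0$ if lanes $i$ and $j$ meet
strictly below the sum at which they meet lane $l$. In every other case it is
$1$. So the trees of sums agree on all triples, and hence coincide.

\smallskip\noindent\emph{The position of each multiplier.}
Take a sum, with lanes $i$ and $j$ in different operands. The multipliers
above the sum form a suffix of the sequence of lane $i$. If this suffix
differs between the kernels, some input $s$ lies above the sum in one kernel
and below it in the other. Since $s$ divides both $m_i$ and $m_j$, in the
second kernel it lies below the sum in both lanes. With $s=3$, $y_i=2P$ and
$y_j=1$, all products are exact, and the results are $6P$ and
$\fl(6P+3)=6P+4$. So every multiplier occupies the same position in both
kernels.

\smallskip\noindent\emph{Fusion.}
Suppose a product is an unrounded operand of a sum in one kernel only. Choose
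a lane $i$ in that operand, a lane $j$ in another operand of the sum, and an
input $s$ in the multiplier of that product. Set $s=3$ and $y_i=P+1$. Choose
$y_j\in\{-P,-3P\}$ so that the operand of lane $j$ equals $-3P$. The fused
kernel returns $3$, and the other returns $\fl(3P+3)-3P=4$.

The two kernels therefore coincide up to permuting operands. \qed
\end{proof}

The bound $p\ge3$ is sharp. At $p=2$ every significand is $1$ or $3/2$, and
multiplication is associative. For kernels without scales, all values in the
tests are integers of magnitude at most $2^{p+3}$. The counterexamples
therefore run unchanged in bfloat16, binary16, binary32, and binary64.

\section{Related Work}

\paragraph{Scale placement.}
Vinayakumar~\cite{vinayakumar} determines range guards for moving power-of-two
scales in MXFP4, using an exact integer state machine. That work suggested
both of our questions and the strategy of replacing floating-point execution
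by a simpler exact machine. His machine uses the finite element alphabet to
treat overflow and underflow. Ours treats rounding in the normal range, with
full-precision inputs.

\paragraph{Structural equivalence.}
Siegel et al.~\cite{siegel} and Collingbourne et al.~\cite{kleefp} compare
floating-point computations symbolically, under rules chosen to be sound.
Yang et al.~\cite{yang} compare dependence trees of GPU kernels up to
commutation. \textsc{OrderSeal}~\cite{orderseal} compares reduction trees and
calls a floating-point solver when they differ. For pure summation, it is
known that the tree can be recovered from outputs by testing with large
cancelling values~\cite{fprev,yang}. The second test in
Theorem~\ref{thm:fixed} is of that kind. We know of no earlier completeness
theorem for expressions that mix addition and multiplication and reuse inputs
as freely as in Theorem~\ref{thm:rigid}. Zhang and Aiken~\cite{zhangaiken}
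reason about addition networks through an abstraction in linear integer
arithmetic, which is sound but not complete.

\paragraph{Lower bounds.}
The closest predecessor of Theorem~\ref{thm:optimal} is Miller's
theorem~\cite{miller} that a strong, componentwise form of stability forces
$d^3$ multiplications in matrix multiplication. His analysis treats rounding
errors as independent perturbations, so it does not address programs that
recover and correct their actual errors. Our requirement of bitwise equality
is stronger than stability. In return, the bound holds for actual rounding,
permits branching, applies on any open set of inputs, and covers every
irredundant program. Kornerup et al.~\cite{kornerup} prove that TwoSum is
minimal among branch-free addition algorithms, using exhaustive search at
small precision.

\paragraph{Techniques.}
Linearizing a function over nearby floating-point inputs and studying it
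modulo one is familiar from searches for hard-to-round cases~\cite{lmt}.
Counting multiplications by the dimension of a span and ordering monomials by
weights are classical in algebraic complexity and elimination theory;
see~\cite{bcs} for the former. The corner argument is related to Rabin's lower
bound for deciding simultaneous positivity~\cite{rabin} and to the use of
polynomial degree to bound decision-tree depth~\cite{nisanszegedy}.

\section{Limitations}

Theorems~\ref{thm:rigid} and~\ref{thm:optimal} are asymptotic in the
precision. We give no bound on the threshold, which depends on the programs,
and neither theorem by itself settles an instance in binary32. Some dependence
is unavoidable: Section~\ref{sec:rigid} gives coincidences at each fixed
precision, and a competitor whose size grows with $p$ can multiply by shifting
and adding. Theorem~\ref{thm:fixed} has no such threshold but covers fewer
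terms.

All three theorems assume full-precision inputs. Narrow elements admit further
identities, since many operations on them are exact. In particular, we do not
classify the rewrites of NVFP4 kernels restricted to four-bit elements.
Theorem~\ref{thm:rigid} does not cover division or fusion.
Theorem~\ref{thm:optimal} does not count additions, and its competitors have
no fused multiply-add, square root, wider format, or splitting constant such
as $2^{\lceil p/2\rceil}+1$. Whether the bound survives fused multiply-add
remains open. The proofs have not been mechanized.

\section{Conclusion}

At large precision, the last bits of a floating-point result retain much of
the program that produced it. For separated expressions they determine the
expression up to commutativity and scale placement. For irredundant programs
they force every competitor to perform as many multiplications and divisions
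as the original. Within these classes, a structural equivalence check misses
no format-independent rewrite, and moving powers of two is the only part of
distributivity that a bit-exact compiler can use.

\begin{thebibliography}{99}

\bibitem{bcs}
B\"urgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory.
Springer (1997)

\bibitem{cassels}
Cassels, J.W.S.: An Introduction to Diophantine Approximation. Cambridge
University Press (1957)

\bibitem{kleefp}
Collingbourne, P., Cadar, C., Kelly, P.H.J.: Symbolic crosschecking of
floating-point and SIMD code. In: EuroSys (2011)

\bibitem{kornerup}
Kornerup, P., Lef\`evre, V., Louvet, N., Muller, J.M.: On the computation of
correctly rounded sums. IEEE Trans. Comput. \textbf{61}(3) (2012)

\bibitem{lmt}
Lef\`evre, V., Muller, J.M., Tisserand, A.: Toward correctly rounded
transcendentals. IEEE Trans. Comput. \textbf{47}(11) (1998)

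\bibitem{miller}
Miller, W.: Computational complexity and numerical stability. SIAM J. Comput.
\textbf{4}(2) (1975)

\bibitem{nisanszegedy}
Nisan, N., Szegedy, M.: On the degree of Boolean functions as real
polynomials. Comput. Complexity \textbf{4} (1994)

\bibitem{rabin}
Rabin, M.O.: Proving simultaneous positivity of linear forms. J. Comput. Syst.
Sci. \textbf{6}(6) (1972)

\bibitem{semplesteel}
Semple, C., Steel, M.: Phylogenetics. Oxford University Press (2003)

\bibitem{siegel}
Siegel, S.F., Mironova, A., Avrunin, G.S., Clarke, L.A.: Combining symbolic
execution with model checking to verify parallel numerical programs. ACM
Trans. Softw. Eng. Methodol. \textbf{17}(2) (2008)

\bibitem{strassen}
Strassen, V.: Gaussian elimination is not optimal. Numer. Math. \textbf{13}
(1969)

\bibitem{vinayakumar}
Vinayakumar, S.: Deciding scale placement in MXFP4 dot products with integer
arithmetic. arXiv:2610.29445 (2026)

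\bibitem{fprev}
Xie, P., Gao, Y., Wang, Y., Xue, J.: Revealing floating-point accumulation
orders in software/hardware implementations. In: USENIX ATC (2025)

\bibitem{yang}
Yang, Z., Riasanovsky, N.J., Deng, W., Sarkar, V.: Taming bitwise behavior in
GPU kernels with tensor core: black-box reconstruction, compiler enforcement,
and static verification. arXiv:2609.11356 (2026)

\bibitem{orderseal}
Zhang, C., Zheng, W.: \textsc{OrderSeal}: verifying cross-version
reduction-order equivalence in collective communication libraries.
arXiv:2612.31468 (2026)

\bibitem{zhangaiken}
Zhang, D.K., Aiken, A.: Automatic verification of floating-point accumulation
networks. In: CAV (2025). arXiv:2505.18791

\end{thebibliography}

\end{document}
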